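# A short proof of Fusek's characterization of strong regularity and its application in nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fusek related strong regularity, metric regularity and coherent orientation of the B-subdifferential for locally Lipschitz functions $f:\mathbb R^n\to\mathbb R^n$ with two structural properties. First, $f$ is $C^1$ around each point of differentiability. Second, the points near which $f$ is a selection of two $C^1$ functions form a connected set in every small ball around the reference point.

Under these two assumptions we give a short proof that strong regularity is equivalent to metric regularity with index $\pm1$, and also to coherent orientation with index equal to the common determinant sign. The proof counts preimages by means of the degree and uses one rank-one perturbation. The further assumptions of the original theorem, directional differentiability and semismoothness, are not needed. We also verify the two properties directly for the Kojima function of a semidefinite program with $C^2$ data.

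**Keywords:** metric regularity, strong regularity, coherent orientation, topological degree, Kojima function, nonlinear semidefinite programming.

**AMS subject classification:** 49J52, 49J53, 90C22, 90C31.

## 1 Introduction

The Kojima function (see [10]) turns the Karush-Kuhn-Tucker (KKT) conditions of an optimization problem into a nonsmooth equation. Stability of KKT points then becomes a question about the inverse of a locally Lipschitz function. This inverse may be locally single-valued and Lipschitz (strong regularity), or Lipschitz only as a multifunction (metric regularity). In [4] Dontchev and Rockafellar proved that the two properties coincide for variational inequalities over polyhedral sets.

In [7] Fusek took up the question for the semidefinite cone. His main result [7, Theorem 3.4] concerns locally Lipschitz, directionally differentiable functions satisfying the structural assumptions (A1) and (A2) of Section 3. Such a function is strongly regular exactly when it is metrically regular and has index $\pm1$. In that case all matrices in its B-subdifferential have determinant sign equal to the index, and for semismooth functions the converse holds as well. The proof draws on three substantial earlier results:

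- the theorem on isolated preimages of metrically regular functions [6];
- the coherent orientation of open piecewise linear functions [16];
- Gowda's inverse function theorem for semismooth functions [8] (cf. [14], [15]).

The shortest other route known to us is the one used by Ma and Sun in [13, Section 2]. They combine [6] with the theorem of Barreto, Fenille and Hartmann [1] that an open discrete map of index $\pm1$ is a local homeomorphism. This leads from metric to strong regularity for directionally differentiable Lipschitz functions of index $\pm1$, even without (A1) and (A2). However, it rests on the Černavskiĭ–Väisälä theorem on branch sets [17].

The proof below needs none of these results. Besides calculus, it uses only Rademacher's theorem and the basic properties of the degree. Its main step is the following observation. If $f$ brings two points too close together, then a small rank-one perturbation of $f$ maps them to the same value. The perturbation changes neither the degree nor the signs of the Jacobian determinants. If these signs all agree, the degree must therefore have modulus at least two. This gives injectivity and the Lipschitz estimate for the inverse at once, without directional differentiability or semismoothness.

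Several ingredients have predecessors. Counting preimages of generic values and propagating the sign along a connected set are taken from [7]. Adding linear maps and comparing degrees is a known technique for quasiregular mappings, see [5], [9] and [11, Lemma 13], where openness and discreteness come from Reshetnyak's theorem and its extensions. For $n\ge2$ the statement of our Theorem 3.3 can also be derived from that theory (cf. [11, Lemma 12]), so the contribution here is its elementary proof. Rank-one perturbations are familiar from radius theorems such as those in [3].

Section 2 collects the definitions and the facts about the degree. Section 3 proves the main theorem, and Section 4 deduces its semidefinite version [7, Theorem 4.9].

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb B$ for the closed unit ball, and $d(x,C)$ for the distance from $x$ to a set $C$. The closure, boundary and cardinality of $C$ are $\operatorname{cl}C$, $\operatorname{bd}C$ and $\#C$. For a matrix $A$, the function $x\mapsto f(x)+Ax$ is written $f+A$. The space of real symmetric $p\times p$ matrices is $\mathbb S^p$. The projections of $Z\in\mathbb S^p$ onto the positive and negative semidefinite cones are $Z_+$ and $Z_-=Z-Z_+$.

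## 2 Metric regularity and the topological degree

### 2.1 B-subdifferentials and regularity

Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. Following [7], we use three sets:

- $\mathcal D_f$ consists of the points at which $f$ is differentiable;
- $\mathcal S_f$ consists of the points around which $f$ is $C^1$;
- $\mathcal P_f^2$ consists of the points having an open neighborhood $W$ and $C^1$ functions $f_1,f_2:W\to\mathbb R^n$, possibly equal, with $f(z)\in\{f_1(z),f_2(z)\}$ for all $z\in W$.

Clearly $\mathcal S_f\subset\mathcal P_f^2$. By Rademacher's theorem the complement of $\mathcal D_f$ has measure zero, so $\mathcal D_f$ is dense.

The **B-subdifferential** $\partial_Bf(x)$ is the set of all limits of matrices $Df(x^k)$ with $x^k\in\mathcal D_f$ and $x^k\to x$. Since $Df$ is locally bounded, this set is nonempty and compact, and

$$d\big(Df(z),\partial_Bf(x)\big)\to0\quad\text{as } z\to x,\ z\in\mathcal D_f.\tag{2.1}$$

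We call $\partial_Bf(x)$ **coherently oriented with sign** $\sigma\in\{-1,1\}$ if $\sigma\det M>0$ for all $M\in\partial_Bf(x)$.

The function $f$ is **metrically regular** at $x^0$ if, for some $L>0$ and some neighborhoods $U$ of $x^0$ and $V$ of $f(x^0)$,

$$d\big(x,f^{-1}(y)\big)\le L\|y-f(x)\|\qquad\forall x\in U\quad\forall y\in V.\tag{2.2}$$

We may take $U$ and $V$ open with $f(U)\subset V$. Then $f$ is metrically regular at every point of $U$. Setting $x=x^0$ in (2.2) shows that $f$ is **open at** $x^0$, i.e. it maps each neighborhood of $x^0$ onto a neighborhood of $f(x^0)$.

The function $f$ is **strongly regular** at $x^0$ if there are neighborhoods $U$ of $x^0$ and $V$ of $f(x^0)$ such that $y\mapsto f^{-1}(y)\cap U$ is single-valued and Lipschitz on $V$. This property implies metric regularity at $x^0$.

**Lemma 2.1.** *Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and metrically regular at $x^0$. Then every matrix in $\partial_Bf(x^0)$ is nonsingular.*

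*Proof.* Let $x\in U\cap\mathcal D_f$ and $v\in\mathbb R^n$. For small $t>0$, (2.2) provides $u_t$ with $f(x+tu_t)=f(x)+tv$ and $\|u_t\|\le L\|v\|$. Any cluster point $u$ of $u_t$ as $t\searrow0$ satisfies $Df(x)u=v$. Hence $Df(x)$ is invertible, and $\|u\|\le L\|Df(x)u\|$ for all $u$. This inequality passes to limits of the matrices $Df(x)$. $\square$

### 2.2 Counting preimages

Let $g:\mathbb R^n\to\mathbb R^n$ be continuous, let $\Omega$ be open and bounded, and let $y\notin g(\operatorname{bd}\Omega)$. Then the degree $\deg(g,\Omega,y)$ is defined. We say that $\Omega$ **isolates** $x\in\Omega$ if $x$ is the only preimage of $g(x)$ in $\operatorname{cl}\Omega$. In this case the **index** $\operatorname{ind}(g,x):=\deg(g,\Omega,g(x))$ does not depend on $\Omega$. A statement about the value of an index includes, as usual, that the index is defined.

We use four textbook facts (see [12]).

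- **(D1)** If $\deg(g,\Omega,y)\ne0$, then $y\in g(\Omega)$.
- **(D2)** If $\tilde g$ is continuous and $\|(\tilde g(x)-\tilde y)-(g(x)-y)\|<\|g(x)-y\|$ on $\operatorname{bd}\Omega$, then $\deg(\tilde g,\Omega,\tilde y)$ is defined and equals $\deg(g,\Omega,y)$.
- **(D3)** If $\Omega\cap g^{-1}(y)$ is finite, then $\deg(g,\Omega,y)$ is the sum of the indices of its points.
- **(D4)** If $Dg(x)$ exists and is nonsingular, then $x$ is isolated in $g^{-1}(g(x))$ and $\operatorname{ind}(g,x)=\operatorname{sgn}\det Dg(x)$.

If $\Omega$ isolates $x$, then (D2) gives

$$\deg(g,\Omega,y)=\operatorname{ind}(g,x)\quad\text{for all } y \text{ near } g(x).\tag{2.3}$$

Together with (D1) and (D4), this shows that $g$ is open at every point where it has a nonsingular derivative.

Now let $g$ be locally Lipschitz. We call $y$ a **generic value** of $g$ if $g^{-1}(y)\subset\mathcal D_g$. Generic values are dense, because $g$ maps the null set $\mathbb R^n\setminus\mathcal D_g$ to a null set.

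**Lemma 2.2.** *Let $g:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, let $\Omega$ be open and bounded, and let $Dg$ be nonsingular on $\Omega\cap\mathcal D_g$. Then, for every generic value $y\notin g(\operatorname{bd}\Omega)$,*

$$\deg(g,\Omega,y)=\sum_{z\in\Omega\cap g^{-1}(y)}\operatorname{sgn}\det Dg(z).$$

*Proof.* The set $\Omega\cap g^{-1}(y)$ is compact, and its points are isolated by (D4). Hence it is finite, and (D3) and (D4) give the formula. $\square$

## 3 Coherent orientation and strong regularity

The structural assumptions of [7, Theorem 3.4] are the following.

- **(A1)** $\mathcal S_f=\mathcal D_f$.
- **(A2)** The set $(x^0+\varepsilon\mathbb B)\cap\mathcal P_f^2$ is nonempty and connected for all sufficiently small $\varepsilon>0$.

They serve only to derive coherent orientation from metric regularity. We begin with the case of two pieces.

**Lemma 3.1.** *Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and satisfy (A1). If $f$ is metrically regular at $x\in\mathcal P_f^2$, then $\partial_Bf(x)$ is coherently oriented.*

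*Proof.* Take $W,f_1,f_2$ from the definition of $\mathcal P_f^2$. For each $z\in W\cap\mathcal D_f$ there is an $i\in\{1,2\}$ with

$$f(z)=f_i(z)\quad\text{and}\quad Df(z)=Df_i(z).\tag{3.1}$$

Indeed, either $f=f_1$ near $z$, or $z$ lies in the closure of the open set $\{f\ne f_1\}$, on which $f=f_2$. In the second case (3.1) holds with $i=2$, because $f$ is $C^1$ around $z$.

Passing to limits, every matrix in $\partial_Bf(x)$ equals $Df_i(x)$ for some $i$ with $f_i(x)=f(x)$. Suppose the assertion is false. In view of Lemma 2.1 we then have

$$f_1(x)=f_2(x)=f(x),\qquad\det Df_1(x)\cdot\det Df_2(x)<0.$$

By the classical inverse function theorem there is an open ball $\Omega$ around $x$, with $\operatorname{cl}\Omega\subset W$, such that on $\operatorname{cl}\Omega$ each $f_i$ is injective and $\det Df_i$ has a constant sign $\sigma_i$. In particular, $\Omega$ isolates $x$ for $f$. Since $\sigma_2=-\sigma_1$, we may number the pieces so that $\sigma_1\operatorname{ind}(f,x)\ge0$.

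Let $y$ be a generic value of $f$ near $f(x)$. It has a preimage in $\Omega$, since $f$ is open at $x$. By Lemma 2.2 and (2.3), the signs of $\det Df$ at its preimages in $\Omega$ add up to $\operatorname{ind}(f,x)$. Hence at least one preimage $z$ has sign $\sigma_1$, and (3.1) gives $f_1(z)=f(z)=y$.

Thus $f\big((f_1|_\Omega)^{-1}(y)\big)=y$ for all generic $y$ near $f(x)$, and by continuity for all $y$ near $f(x)$. This means that $f=f_1$ near $x$. So $\partial_Bf(x)$ consists of one nonsingular matrix, a contradiction. $\square$

The connectedness argument of [7] now spreads the sign over a whole ball.

**Corollary 3.2.** *Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, satisfy (A1) and (A2), and be metrically regular at $x^0$. Then $\partial_Bf(x^0)$ is coherently oriented with some sign $\sigma$. If $\operatorname{ind}(f,x^0)$ is defined and $\Omega$ is a sufficiently small open ball around $x^0$, then*

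$$\operatorname{ind}(f,x^0)=\sigma\cdot\#\big(\Omega\cap f^{-1}(y)\big)\quad\text{for all generic } y \text{ near } f(x^0).\tag{3.2}$$

*Proof.* Choose $B:=x^0+\varepsilon\mathbb B$ so small that $f$ is metrically regular at each point of $B$ and $X:=B\cap\mathcal P_f^2$ is connected. By Lemma 3.1 and (2.1), each $x\in X$ has an open neighborhood on which $\operatorname{sgn}\det Df$, where defined, takes a single value $\sigma(x)\in\{-1,1\}$. If two such neighborhoods meet, they share a point of $\mathcal D_f$, so their values agree. Hence $\sigma(\cdot)$ is locally constant on $X$, and therefore equal to a constant $\sigma$.

By (A1) we have $B\cap\mathcal D_f\subset X$, so $\operatorname{sgn}\det Df=\sigma$ on $B\cap\mathcal D_f$. The first assertion now follows from Lemma 2.1, and the second from Lemma 2.2 and (2.3). $\square$

The next theorem needs neither (A1) nor (A2). For semismooth functions it is due to Gowda [8, Corollary 4].

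**Theorem 3.3.** *Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. If $\partial_Bf(x^0)$ is coherently oriented with sign $\sigma$ and $\operatorname{ind}(f,x^0)=\sigma$, then $f$ is strongly regular at $x^0$.*

*Proof.* We may assume $x^0=0$ and $f(0)=0$. The compact set $\partial_Bf(0)$ lies in the open set $\{M\mid\sigma\det M>0\}$. By (2.1) there are $r,c>0$ such that, with $\Omega:=\{x\mid\|x\|<r\}$,

$$\sigma\det\big(Df(x)+A\big)>0\quad\text{whenever } x\in\Omega\cap\mathcal D_f,\ \|A\|\le c.\tag{3.3}$$

Decrease $r$ so that $\Omega$ isolates $0$, and then decrease $c$ so that $\|f\|\ge3cr$ on $\operatorname{bd}\Omega$. By (D2),

$$\deg(f+A,\Omega,y)=\sigma\quad\text{whenever }\|A\|\le c,\ \|y\|<2cr.\tag{3.4}$$

Put $V:=\{y\mid\|y\|<cr\}$ and $U:=\Omega\cap f^{-1}(V)$. From (3.4) with $A=0$ and (D1) we get $f(U)=V$. It remains to prove

$$\|f(a)-f(b)\|\ge c\|a-b\|\qquad\forall a,b\in U.$$

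Suppose this fails for a pair $a,b$, so that $a\ne b$. Since $U$ is open and $\mathcal D_f$ is dense, we may take $a,b\in\mathcal D_f$. Define

$$A:=-\frac{\big(f(a)-f(b)\big)(a-b)^T}{\|a-b\|^2},\qquad g:=f+A.$$

Then $\|A\|<c$, $g(a)=g(b)$ and $\|g(a)\|<2cr$. By (3.3), $g$ has nonsingular derivatives at $a$ and $b$, so it is open at both points. Hence every $y$ near $g(a)$ has at least two preimages under $g$ in $\Omega$. Choose such a $y$ that is generic for $g$ and satisfies $\|y\|<2cr$. Lemma 2.2 and (3.3) give $\sigma\deg(g,\Omega,y)\ge2$, contradicting (3.4). $\square$

We arrive at the main result. It is [7, Theorem 3.4] with directional differentiability and semismoothness removed from the assumptions.

**Theorem 3.4.** *Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and satisfy (A1) and (A2). Then the following statements are equivalent:*

*(i) $f$ is strongly regular at $x^0$;*

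*(ii) $f$ is metrically regular at $x^0$ and $|\operatorname{ind}(f,x^0)|=1$;*

*(iii) $\partial_Bf(x^0)$ is coherently oriented with some sign $\sigma$, and $\operatorname{ind}(f,x^0)=\sigma$.*

*Proof.* (i) $\Rightarrow$ (ii): The function $f$ is metrically regular at $x^0$. If $\Omega$ is a small open ball around $x^0$, every $y$ near $f(x^0)$ has exactly one preimage in $\Omega$. So the index is defined, and it equals $\pm1$ by (3.2).

(ii) $\Rightarrow$ (iii): Corollary 3.2 gives coherent orientation with some sign $\sigma$, and (3.2) gives $\sigma\operatorname{ind}(f,x^0)\ge0$. Hence $\operatorname{ind}(f,x^0)=\sigma$.

(iii) $\Rightarrow$ (i): This is Theorem 3.3. $\square$

## 4 An application to nonlinear semidefinite programming

Let $\theta:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $G:\mathbb R^n\to\mathbb S^p$ be $C^2$ functions. The program

$$\min_{x\in\mathbb R^n}\theta(x)\quad\text{s.t.}\quad h(x)=0,\quad G(x)\preceq0$$

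has the Kojima function

$$F(x,y,Z):=\begin{pmatrix}\nabla\theta(x)+[Dh(x)]^Ty+[DG(x)]^*Z_+\\ h(x)\\ G(x)-Z_-\end{pmatrix}.\tag{4.1}$$

We regard $F$ as a map of the Euclidean space $E:=\mathbb R^n\times\mathbb R^m\times\mathbb S^p$ into itself. It is a $C^1$ function of $(x,y,Z,Z_+)$, and the projection $Z\mapsto Z_+$ is Lipschitz. Hence $F$ is locally Lipschitz.

The next lemma is contained in [7, Lemma 4.7], where it is obtained from results on Löwner functions and from dimension theory. We give a direct proof.

**Lemma 4.1.** *For $C^2$ data, the function $F$ satisfies (A1), and it satisfies (A2) at every point of $E$.*

*Proof.* Fix $Z^0\in\mathbb S^p$ with $\operatorname{rk}Z^0\ge p-1$. Let $\delta>0$ be smaller than the modulus of every nonzero eigenvalue of $Z^0$. For $\tau=\pm\delta$, let $P_\tau(Z)$ be the orthogonal projector onto the sum of the eigenspaces of $Z$ with eigenvalues greater than $\tau$. Since $\tau$ is not an eigenvalue of $Z^0$, for $Z$ near $Z^0$ we have

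$$P_\tau(Z)=\frac1{2\pi i}\oint(\zeta I-Z)^{-1}\,d\zeta$$

over a fixed circle with diameter $[\tau,R]$, $R$ large. Thus $P_\tau$ is smooth near $Z^0$.

For $Z$ near $Z^0$, at most one eigenvalue, counted with multiplicity, lies in $[-\delta,\delta]$. Consequently

$$Z_+\in\{ZP_\delta(Z),\,ZP_{-\delta}(Z)\}.$$

If $Z^0$ is nonsingular, there is no such eigenvalue and the two pieces coincide. It follows that

$$\{(x,y,Z)\mid\operatorname{rk}Z=p\}\subset\mathcal S_F,\qquad X:=\{(x,y,Z)\mid\operatorname{rk}Z\ge p-1\}\subset\mathcal P_F^2.$$

If $Zq=0$ for a unit vector $q$, then $(Z+tqq^T)_-=Z_-+\min\{t,0\}\,qq^T$. So the last component of $F$ is not differentiable where $Z$ is singular. This proves (A1).

Now let $O\subset E$ be an open ball and let $w,w'\in O\cap X$. The matrices $qq^T$ span $\mathbb S^p$, so $E$ has a basis of vectors whose matrix components have rank at most one. Since $O$ is open and connected, $w$ and $w'$ can be joined in $O$ by a polygonal path whose edges are parallel to basis vectors.

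Put $e:=(0,0,I)$. For all sufficiently small $t>0$, the path translated by $te$ stays in $O$, and each of its vertices has a nonsingular matrix component. Along an edge, the matrix component differs from that of a vertex by a matrix of rank at most one. Hence the translated path lies in $O\cap X$. So do the segments $[w,w+te]$ and $[w',w'+te]$.

Thus $O\cap X$ is connected. It is also dense in $\operatorname{cl}O$. The set $(\operatorname{cl}O)\cap\mathcal P_F^2$ lies between $O\cap X$ and its closure, so it is nonempty and connected. This proves (A2). $\square$

We recover Theorems 4.8 and 4.9 of [7].

**Theorem 4.2.** *Let $\theta,h,G$ be $C^2$, let $F$ be given by (4.1), and let $w^0\in E$. If $F$ is metrically regular at $w^0$, then $\partial_BF(w^0)$ is coherently oriented. Moreover, the following statements are equivalent:*

*(i) $F$ is strongly regular at $w^0$;*

*(ii) $F$ is metrically regular at $w^0$ and $|\operatorname{ind}(F,w^0)|=1$;*

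*(iii) $\partial_BF(w^0)$ is coherently oriented with some sign $\sigma$, and $\operatorname{ind}(F,w^0)=\sigma$.*

*Proof.* By Lemma 4.1, Corollary 3.2 and Theorem 3.4 apply to $F$. $\square$

**Remark:** For KKT systems of semidefinite programs, the index condition in (ii) is now known to be redundant. Chen, Chen, Sun and Zhang [2] showed this at locally optimal solutions, and Ma and Sun [13] at arbitrary KKT points. These results go beyond [7] and are neither used nor reproved here.
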